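\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of the optimality of\\ Bernstein Online Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Wintenberger's theorem that Bernstein Online Aggregation (BOA) attains the rate $\log(M)/n$ in deviation for model selection aggregation with a Lipschitz, strongly convex loss. In each round, the inverse weight of a learner is multiplied by at most $1-\eta r$, where $\eta$ is the learning rate and $r$ is the instantaneous regret against that learner. This bound is affine in the loss, so it passes unchanged to the risk, and Markov's inequality ends the proof. No martingale concentration inequality and no variance estimate is needed. The argument allows larger learning rates and gives smaller constants than the original statement.
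\end{abstract}

\section{Introduction and main results}

Random pairs $(X_t,Y_t)\in\mathcal X\times\R$, $t\ge1$, are revealed one at a time. Let $\mathcal D_t$ be the $\sigma$-field generated by the first $t$ pairs and let $\E_t=\E[\,\cdot\mid\mathcal D_t]$. An online learner $f=(f_t)_{t\ge0}$ predicts $Y_t$ by $f_{t-1}(X_t)$, where the function $f_{t-1}$ is determined by $\mathcal D_{t-1}$. For a loss $\ell$, its cumulative predictive risk is
$$
R_{n}(f)=\sum_{t=1}^{n}\E_{t-1}[\ell(Y_t,f_{t-1}(X_t))].
$$
All risks are assumed finite. From $M$ online learners $f_j=(f_{j,t})_{t\ge0}$, an aggregation procedure forms $\hat f_t=\sum_{j}\pi_{j,t}f_{j,t}$, where $\pi_t$ is a $\mathcal D_t$-measurable probability vector. We work under the condition of \cite{KT08,Win17}.
\begin{description}
\item[(LIST)] The learners take their values in an interval $\mathcal C\subset\R$ on which, for every possible outcome $y$, the function $\ell(y,\cdot)$ is $C_\ell$-strongly convex and $C_b$-Lipschitz.
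\end{description}

In the \emph{iid setting}, the observations are independent copies of a pair $(X,Y)$ and the learners $f_{j,t}=f_j$ are fixed functions. We then write $\bar R(f)=\E_{X,Y}[\ell(Y,f(X))]$, the expectation being over $(X,Y)$ only. The batch version of $\hat f$ is $\bar f=(n+1)^{-1}\sum_{t=0}^n\hat f_t$. The model selection aggregation Problem (MS) asks for a bound on $\bar R(\bar f)-\min_j\bar R(f_j)$. A bound of order $(\log(M)+x)/n$ with probability $1-e^{-x}$ is called optimal in deviation, see \cite{Tsy03,Rig12}.

Averaged exponential weights are not optimal in this sense \cite{Aud07}, whereas the batch estimators of \cite{Aud07,LM09,LR14} are. Wintenberger \cite{Win17} gave the first optimal online procedure, recalled in Figure \ref{fig:boa}. There $\ell'$ is a sub-gradient of $\ell$ in its second argument. The loss is linearized, as \cite{Win17} prescribes for convex losses.

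\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
{\it Input:} a learning rate $\eta>0$ and a probability vector $\pi_0$ with positive entries.\\
{\it At round $t\ge1$:} for $1\le j\le M$, set
\begin{gather*}
\ell_{j,t}=\ell'(Y_t,\hat f_{t-1}(X_t))\,\big(f_{j,t-1}(X_t)-\hat f_{t-1}(X_t)\big),\\
\pi_{j,t}=\pi_{j,t-1}\exp(-\eta\ell_{j,t}-\eta^2\ell_{j,t}^2)/Z_t,
\end{gather*}
where $Z_t$ makes the weights sum to one.
\end{minipage}}
\caption{The BOA procedure of \cite{Win17} for a convex loss}
\label{fig:boa}
\end{figure}

We prove the following form of the main theorem of \cite{Win17}.

\begin{thm}\label{th:main}
Consider the iid setting under {\bf (LIST)}, and run BOA with $\pi_{j,0}=1/M$ and
\begin{equation}\label{eq:eta}
6\,C_b^2/C_\ell\le\eta^{-1}.
\end{equation}
For every $n\ge0$ and $x>0$, with probability at least $1-e^{-x}$,
$$
\bar R(\bar f)+\frac{C_\ell}{2(n+1)}\sum_{t=0}^n\E_X[(\hat f_t(X)-\bar f(X))^2]
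\le\frac{R_{n+1}(\hat f)}{n+1}
\le\min_{1\le j\le M}\bar R(f_j)+\frac{\log(M)+x}{\eta(n+1)}.
$$
\end{thm}

The original statement is Theorem 4.4 of \cite{Win17} (we use the numbering of the arXiv version). It has $16(e-1)\approx27.5$ in place of $6$, the numerator $2\log(M)+3x$ in place of $\log(M)+x$, and probability $1-2e^{-x}$. It is therefore contained in Theorem \ref{th:main}.

The earlier proofs known to us first bound the regret and then convert it to a risk bound by a concentration inequality. The one in \cite{Win17} uses the variational formula for the entropy, an empirical Bernstein inequality, a Poissonian inequality for the quadratic variation, and the convex analysis of $Q$-aggregation \cite{LR14}. Later work on variants of BOA \cite{GW18,Win21} covers dependent observations under weaker curvature conditions; the proof in \cite{Win21} still combines two martingale inequalities.

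The closest work, and the simplest proof we know of, is that of van der Hoeven, Zhivotovskiy and Cesa-Bianchi \cite{HZC22}. For the update of Figure \ref{fig:boa}, they prove a second order regret bound and use strong convexity to leave a negative quadratic term in it. That term then cancels the variance term of Freedman's inequality \cite{Fre75}. In \cite{HZC23} they treat all bounded exp-concave losses with a different algorithm, applying an inequality of Freedman's type to the excess loss plus a multiple of its square.

Our proof has no conversion step. With the instantaneous regret
$$
r_{j,t}=\ell(Y_t,\hat f_{t-1}(X_t))-\ell(Y_t,f_{j,t-1}(X_t)),
$$
it rests on the deterministic inequality
\begin{equation}\label{eq:key}
\frac1{\pi_{j,t}}\le\frac{1-\eta\,r_{j,t}}{\pi_{j,t-1}}.
\end{equation}
No square appears in \eqref{eq:key}. Hence there is no variance to estimate, no empirical quadratic variation to compare with a predictable one, and no second parameter to tune. Taking conditional expectations shows that $\exp(\eta(R_t(\hat f)-R_t(f_j)))/\pi_{j,t}$ is a supermartingale, and the theorem follows.

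We have not seen \eqref{eq:key} or this supermartingale in earlier analyses of BOA, but the ingredients are known. The bound $Z_t\le1$ is the first step of \cite{Win17} and comes from Lemma 1 of \cite{CMS07}. The scalar bound $e^v\le1+v+v^2$ is the usual starting point of Bernstein-type inequalities. Paying for second order terms with curvature is common to all the proofs above. The supermartingale is an analogue of the prior-posterior ratio martingale of a well-specified Bayesian model \cite{WR20}. In a different learning problem, \cite{CM26} also derives an exponential moment bound from multiplicative weights.

Section \ref{sec:prel} collects the elementary facts we use. Inequality \eqref{eq:key} is proved in Section \ref{sec:step} and Theorem \ref{th:main} in Section \ref{sec:stoch}, which closes with comments on the other versions of BOA.

\section{Preliminaries}\label{sec:prel}

\subsection{Two bounds on the exponential}

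For $|u|\le1/3$,
\begin{equation}\label{eq:exp}
e^{-u-u^2}\le1-u\qquad\mbox{and}\qquad e^{u+u^2}\le1+u+3u^2.
\end{equation}
For the first, the function $\log(1-u)+u+u^2$ vanishes at $0$ and its derivative $u(1-2u)/(1-u)$ has the sign of $u$. For the second, apply $e^v\le1+v+v^2$, valid for $|v|\le1$, to $v=u(1+u)$, which satisfies $v^2\le 16u^2/9\le 2u^2$.

\subsection{Lipschitz and strongly convex losses}

We use {\bf (LIST)} in its standard first order form: for all $a,b\in\mathcal C$,
\begin{equation}\label{eq:sc}
|\ell'(y,a)|\le C_b\qquad\mbox{and}\qquad
\ell'(y,a)(b-a)+\frac{C_\ell}2(b-a)^2\le\ell(y,b)-\ell(y,a).
\end{equation}
At an endpoint of $\mathcal C$, we take $\ell'$ to be the one-sided derivative.\footnote{This choice does not affect BOA. The weights are positive, so $\hat f_{t-1}(X_t)$ is an endpoint only if all the predictions coincide, and then every $\ell_{j,t}$ is zero.} Adding the second inequality to the one with $a$ and $b$ exchanged gives $C_\ell(b-a)^2\le2C_b|b-a|$, so that
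\begin{equation}\label{eq:diam}
|b-a|\le2C_b/C_\ell,\qquad a,b\in\mathcal C.
\end{equation}

\section{A one-step bound for the BOA weights}\label{sec:step}

In this section the observations are arbitrary.

\begin{lemma}\label{le:key}
Under {\bf (LIST)} and \eqref{eq:eta}, inequality \eqref{eq:key} holds for all $t\ge1$ and $1\le j\le M$.
\end{lemma}

\begin{proof}
Fix $t$ and write $u_j=\eta\ell_{j,t}$ and $d_j=f_{j,t-1}(X_t)-\hat f_{t-1}(X_t)$. Since $|u_j|\le\eta C_b|d_j|$, the bounds \eqref{eq:eta} and \eqref{eq:diam} give
$$
|u_j|\le\frac13\qquad\mbox{and}\qquad3u_j^2\le\eta\,\frac{C_\ell}2\,d_j^2.
$$
By definition of $\hat f_{t-1}$ we have $\sum_j\pi_{j,t-1}u_j=0$. The first bound in \eqref{eq:exp} thus yields $Z_t\le\sum_j\pi_{j,t-1}(1-u_j)=1$. The second bound in \eqref{eq:exp} and then \eqref{eq:sc} yield
\begin{equation}\label{eq:chain}
\frac{\pi_{j,t-1}}{\pi_{j,t}}\le e^{u_j+u_j^2}\le1+u_j+3u_j^2
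\le1+\eta\Big(\ell_{j,t}+\frac{C_\ell}2d_j^2\Big)\le1-\eta\,r_{j,t},
\end{equation}
which is \eqref{eq:key}.
\end{proof}

\section{Optimality of BOA in a stochastic environment}\label{sec:stoch}

\subsection{An exponential moment for the excess of cumulative predictive risk}

The next bound holds for any joint distribution of the observations.

\begin{thm}\label{th:mom}
Under {\bf (LIST)} and \eqref{eq:eta}, BOA satisfies, for all $n\ge0$ and $1\le j\le M$,
$$
\E\Big[\exp\Big(\eta\big(R_{n+1}(\hat f)-R_{n+1}(f_j)\big)\Big)\Big]\le\frac1{\pi_{j,0}}.
$$
\end{thm}

\begin{proof}
Let $\Delta_t=R_t(\hat f)-R_t(f_j)$. Then $\Delta_0=0$, and $\Delta_t=\Delta_{t-1}+\E_{t-1}[r_{j,t}]$ is $\mathcal D_{t-1}$-measurable. By \eqref{eq:key} and $1-z\le e^{-z}$,
$$
\E_{t-1}\Big[\frac{e^{\eta\Delta_t}}{\pi_{j,t}}\Big]
\le\frac{e^{\eta\Delta_t}\,(1-\eta\,\E_{t-1}[r_{j,t}])}{\pi_{j,t-1}}
\le\frac{e^{\eta\Delta_{t-1}}}{\pi_{j,t-1}}.
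$$
Hence $\E[e^{\eta\Delta_{n+1}}/\pi_{j,n+1}]\le1/\pi_{j,0}$, and the claim follows because $\pi_{j,n+1}\le1$.
\end{proof}

\subsection{The fast rate for Problem (MS)}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $j$ minimize $\bar R(f_j)$. This index is not random, and $R_{n+1}(f_j)=(n+1)\bar R(f_j)$. By Theorem \ref{th:mom} and Markov's inequality,
$$
\mathbb P\Big(R_{n+1}(\hat f)-(n+1)\bar R(f_j)>\frac{\log(M)+x}\eta\Big)\le Me^{-\log(M)-x}=e^{-x}.
$$
This is the right-hand inequality.

The left-hand inequality holds for every sample. Apply \eqref{eq:sc} with $y=Y$, $a=\bar f(X)$ and $b=\hat f_t(X)$, and average over $0\le t\le n$. The linear terms sum to zero, so
$$
\ell(Y,\bar f(X))+\frac{C_\ell}{2(n+1)}\sum_{t=0}^n(\hat f_t(X)-\bar f(X))^2\le\frac1{n+1}\sum_{t=0}^n\ell(Y,\hat f_t(X)).
$$
Integrate over $(X,Y)$ and use $\sum_{t=0}^n\bar R(\hat f_t)=R_{n+1}(\hat f)$.
\end{proof}

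\subsection{Other versions of the procedure}

The proof is now complete. The two comments below only delimit its scope.

\paragraph{Adaptive learning rates.}
The last three inequalities of \eqref{eq:chain} do not use the form of the weights. Put $\lambda=C_\ell/(6C_b^2)$. Under {\bf (LIST)}, every aggregation procedure therefore satisfies $\exp(\lambda\ell_{j,t}+\lambda^2\ell_{j,t}^2)\le1-\lambda r_{j,t}$. As in Theorem \ref{th:mom}, the process $\exp(\lambda\Delta_t+\sum_{s\le t}(\lambda\ell_{j,s}+\lambda^2\ell_{j,s}^2))$ is then a supermartingale starting from $1$. Suppose that the procedure has a regret bound $-\sum_{t\le n+1}\ell_{j,t}\le A\sqrt V+B$, where $V=\sum_{t\le n+1}\ell_{j,t}^2$. Markov's inequality gives, with probability at least $1-e^{-x}$,
$$
R_{n+1}(\hat f)-R_{n+1}(f_j)\le A\sqrt V+B-\lambda V+\frac x\lambda\le B+\frac{A^2/4+x}\lambda.
$$
Regret bounds of this type are given in \cite{GSE14,KE15} and, for the adaptive version of BOA, in \cite{Win17}. We do not reprove those deterministic bounds, and Theorem \ref{th:main} does not depend on them.

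\paragraph{Losses that are not linearized.}
For general losses, \cite{Win17} also runs the update of Figure \ref{fig:boa} with $\ell_{j,t}=\ell(Y_t,f_{j,t-1}(X_t))-c_t$, where
\begin{equation}\label{eq:nonlin}
c_t=\sum_{i=1}^M\pi_{i,t-1}\ell(Y_t,f_{i,t-1}(X_t))\qquad\mbox{or}\qquad c_t=\ell(Y_t,\hat f_{t-1}(X_t)).
\end{equation}
The proof of Theorem 4.4 there invokes bounds both with and without linearization. The next example shows that the theorem can only concern the linearized procedure, so nothing is lost by restricting to Figure \ref{fig:boa}.

\begin{prop}
Let $0<\eta<1$. There is an iid problem satisfying {\bf (LIST)}, with $M=2$ and uniform initial weights, in which either choice in \eqref{eq:nonlin} gives $\bar R(\bar f)-\min_j\bar R(f_j)\to\eta/2$ as $n\to\infty$ with positive probability.
\end{prop}

\begin{proof}
Take the square loss on $\mathcal C=[0,1]$, the learners $f_1=0$ and $f_2=1$, and $Y_t\in\{0,1\}$ such that $\delta_t=2Y_t-1$ has mean $-\eta/2$. Then $\bar R(f_2)-\bar R(f_1)=\eta/2$. The log-odds $z_t=\log(\pi_{2,t}/\pi_{1,t})$ satisfy $z_0=0$ and
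$$
z_t-z_{t-1}=\eta\delta_t+\eta^2\delta_t(1-2c_t).
$$
Checking the two values of $Y_t$ gives $\delta_t(1-2c_t)\ge\max\{-1,1-4\pi_{1,t-1}\}$ for both choices of $c_t$. This is at least $3/4$ when $z_{t-1}\ge3$.

Fix an integer $k\ge3/(\eta-\eta^2)$. The random walk $W_t=\sum_{s=k+1}^t(\delta_s+3\eta/4)$ has positive drift. So, with positive probability, $\delta_1=\dots=\delta_k=1$, the walk stays nonnegative, and $W_t\to\infty$. On this event, induction gives $z_t\ge3+\eta W_t$ for all $t\ge k$. Thus $\pi_{2,t}\to1$ and $\bar f\to f_2$.
\end{proof}

\end{document}
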